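# Non-negative orthogonal least squares matches the best $K$-term approximation in $7K$ steps on attractive dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares the greedy algorithm Non-Negative Orthogonal Least Squares (NNOLS) with exhaustive search over all supports. A dictionary is called attractive of order $s$ when any $s$ atoms are linearly independent and their inverse Gram matrix has no positive off-diagonal entry. This condition allows coherence arbitrarily close to one. We prove that on a dictionary that is attractive of order $8K$, and for every data vector, the residual norm after $7K$ steps of NNOLS is at most that of the best non-negative $K$-term approximation. There is no multiplicative or additive loss, and no assumption on noise, amplitudes or conditioning. The factor $7$ cannot be lowered below $2$. Our second result is the same guarantee for the joint approximation of any number of non-negative mixtures of atoms, under attractiveness of order $8K+1$. In particular, $7K$ greedily placed sensors reconstruct a Gaussian free field with a mean squared error no larger than that of the best $K$ sensors. Counterexamples show that the guarantee fails for the matching pursuit selection rule and for signed representations.

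*Keywords:* Greedy; Orthogonal Least Squares; Non-Negativity; Lebesgue inequality; M-matrix; Subset selection.

## 1. Introduction

Orthogonal greedy algorithms replace the search over all supports of size $K$ by a sequence of single atom selections. When the coefficients must be non-negative, Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS) become NNOMP [3] and NNOLS [23]. These variants perform well on noisy and highly correlated problems [18].

Nguyen, Soussen, Idier and Djermoune [19] proved that they recover a $K$-sparse support in $K$ steps when the mutual coherence is below $1/(2K-1)$ and the noise is small compared with the smallest coefficient. Their proof rests on sign preservation: the least squares coefficients met along the iterations stay positive. They identified correlated dictionaries as the main remaining challenge.

The purpose of this paper is to give a guarantee that does not degrade with coherence or noise. In that regime the support may not be identifiable, so the relevant benchmark is exhaustive search itself. We assume that least squares projection preserves signs on *all* small supports. This amounts to a sign condition on inverse Gram matrices, which we call attractiveness, as in the literature on Gaussian graphical models [11]. It holds for exponential deconvolution on arbitrarily fine grids, for Green functions of graphs, and for overcomplete dictionaries made of incoherent atoms on a common background. It does not hold for Gaussian-shaped atoms.

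Our first contribution is the inequality
$$\|r_{7K}\|\le \min\{\|y-Ax\| : x\ge 0,\ \|x\|_0\le K\},$$
where $r_k$ is the $k$-th NNOLS residual. It holds for every $y$ whenever $A$ is attractive of order $8K$. The earlier bounds for forward selection that we know of have a constant larger than one or an additive error, and their iteration counts involve a condition number or a logarithm of the accuracy (Section 2.4).

Our second contribution concerns several signals approximated on a common support. If they are non-negative, possibly dense, mixtures of the atoms of an attractive dictionary, then $7K$ steps suffice again, whatever their number. For one such signal, $3K$ steps suffice. This applies to sensor placement in Gaussian free fields, an NP-hard problem for which the known greedy analysis loses a logarithmic factor in the number of sensors [16].

Both proofs follow the coefficient that a missing optimal atom *would* receive if it were selected next. Whenever a competitor is preferred to this atom and takes over part of its correlation with the residual, the reciprocal of that coefficient increases by a proportional amount. Once the coefficient falls below half of its optimal value, the atom is no longer needed.

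Section 2 introduces the setting and earlier analyses. Section 3 states and proves the main results, with the technical steps deferred to the Appendix. Section 4 gives examples. Section 5 discusses the limits of the results and proves a companion bound for incoherent dictionaries.

## 2. Notations and background

### 2.1. Notations

The dictionary $A\in\mathbb R^{m\times n}$ has nonzero columns $a_i$, and $A_S$ is the subdictionary indexed by $S$. The symbols $^t$ and $^\dagger$ denote transposition and pseudo-inversion, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $S+i$ for $S\cup\{i\}$. The orthogonal projection onto $\mathrm{span}(A_S)$ is $P_S$, and $P_S^\perp=I-P_S$. The projected atoms are $\tilde a_i=P_S^\perp a_i$. Inequalities, the maximum $\vee$, the minimum $\wedge$ and the parts $f_\pm=(\pm f)\vee0$ are taken entrywise.

### 2.2. NNOLS

For $y\in\mathbb R^m$, let
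$$R(S)=\min_{z\ge0}\|y-A_Sz\|^2,\qquad g(i|S)=R(S)-R(S+i),\qquad \sigma_K^2=\min_{|S|\le K}R(S).$$
NNOLS starts from $S_0=\emptyset$ and sets $S_{k+1}=S_k+j$, where $j$ maximizes the gain $g(j|S_k)$. Ties are broken arbitrarily. The residual satisfies $\|r_k\|^2=R(S_k)$. The algorithm is insensitive to positive rescaling of the atoms.

If all gains vanish, the algorithm stops and we keep $S_k$ constant afterwards. No atom is then positively correlated with the residual, so $R(S_k)$ is the minimum of $R$ over all supports.

For a data matrix $Y\in\mathbb R^{m\times L}$, we define $R(S)$ as the sum of the errors of its columns. The same rule then defines *simultaneous NNOLS*. See [12] for related algorithms.

### 2.3. Attractive dictionaries

**Definition 2.1.** A dictionary is *attractive* if it has full column rank and the off-diagonal entries of its inverse Gram matrix are non-positive. It is *attractive of order $s$* if every subdictionary with at most $s$ atoms is attractive.

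The following classical facts on M-matrices relate this notion to sign preservation.

**Lemma 2.1.** *Let $A_U$ be attractive and $S\subset U$. Then $A_S^\dagger a_i\ge0$ and $\tilde a_i^t\tilde a_l\ge0$ for all $i,l\in U$. Both $A_S$ and $(\tilde a_i)_{i\in U\setminus S}$ are attractive. Conversely, if $A_U$ has full column rank and $A_S^\dagger a_i\ge0$ for all $S\subset U$ and $i\in U$, then $A_U$ is attractive.*

*Proof.* See Appendix 6.2. □

### 2.4. Existing comparisons with exhaustive search

#### 2.4.1. Well-conditioned dictionaries

For signed approximation, bounds of the form $\|r_{cK}\|\le C\sigma_K$ are known as Lebesgue-type inequalities. For OMP, they hold with $C>1$ under coherence $O(1/K)$ [14] or restricted isometry [24, 5].

With restricted condition number $\kappa$, forward selection reaches the error $\sigma_K^2+\varepsilon$ in $O(\kappa K\log(\|y\|^2/\varepsilon))$ steps [20]. An algorithm that also removes atoms achieves sparsity $O(\kappa K)$ [1]. Under complexity assumptions, general dictionaries admit no comparable efficient guarantee [9], and the exponent of $\kappa$ cannot be lowered [13]. Some structure is therefore needed to dispense with $\kappa$.

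#### 2.4.2. Submodularity

When gains decrease as the support grows, the argument of [17] gives
$$R(S_k)-\sigma_K^2\le(1-1/K)^k(\|y\|^2-\sigma_K^2).$$
Approximate versions appear in [7]. Decreasing gains were established for conditional variances of Gaussian free fields in [16, 15], and of attractive Gaussian models in [11]. The latter paper learns such models greedily without condition number bounds. These three works are the closest to ours. For $K\ge2$, the geometric bound does not reach zero in finitely many steps. Proposition 5.3 shows that submodularity alone cannot give our results.

#### 2.4.3. Other coherent settings

Elvira et al. [8] proved noiseless $K$-step recovery by OMP, without separation, for one-dimensional completely monotone kernels. For entrywise non-negative data and dictionaries, Bhaskara and Lattanzi [2] obtained approximate guarantees in $\ell_1$ error with another algorithm.

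## 3. Comparison with the best $K$-term approximation

### 3.1. Main results

**Theorem 3.1** (arbitrary data). *Let $A$ be attractive of order $8K$. For every $y\in\mathbb R^m$, NNOLS satisfies $\|r_{7K}\|\le\sigma_K$.*

**Theorem 3.2** (non-negative mixtures). *Let $Y\in\mathbb R^{m\times L}$. Set $N=3K$ if $L=1$, and $N=7K$ otherwise. Assume that $A$ is attractive of order $N+K$ and that*
$$A_S^\dagger Y\ge0\quad\text{whenever } |S|\le N+K.\tag{1}$$
*Then simultaneous NNOLS satisfies $R(S_N)\le\min_{|S|\le K}R(S)$.*

By Lemma 2.1, condition (1) holds for every $Y=AX$ with $X\ge0$, provided that $A$ is attractive of order $N+K+1$. Under (1), $R(S)=\|P_S^\perp Y\|^2$ on all the supports involved. Theorem 3.2 thus applies equally to unconstrained OLS. In Theorem 3.1, by contrast, the sign constraints may be active.

The usual statistical guarantee of exhaustive search transfers to NNOLS.

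**Corollary 3.1.** *Let $A$ be attractive of order $8K\le n$, and let $y=Ax^*+\xi$ with $x^*\ge0$ and $\|x^*\|_0\le K$. The iterate $\hat x$ obtained after $7K$ steps satisfies*
$$\|A(\hat x-x^*)\|\le2\max_{|U|=8K}\|P_U\xi\|.$$
*If $\xi=0$, then $\hat x=x^*$. If $\xi\sim\mathcal N(0,vI)$, then with probability at least $1-e^{-t}$,*
$$\|A(\hat x-x^*)\|^2\le Cv\,\big(K\ln(en/K)+t\big),$$
*where $C$ is an absolute constant.*

*Proof.* Expanding $\|y-A\hat x\|^2\le\|\xi\|^2$ gives $\|A(\hat x-x^*)\|^2\le2\xi^tA(\hat x-x^*)$. The vector $\hat x-x^*$ is $8K$-sparse, which proves the first two claims. By Gaussian concentration and a union bound, the maximum is at most $\sqrt v\,\big(\sqrt{8K}+(2\ln\binom n{8K}+2t)^{1/2}\big)$ with the stated probability. □

### 3.2. Proof of Theorem 3.1

In the next three lemmas, $A_U$ is attractive, $y$ is arbitrary, and all indices belong to $U$. Let $x^S\in\mathbb R^U$ be the non-negative least squares solution on $S$, extended by zero. Define
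$$q_i(S)=\big(a_i^t(y-A_Ux^S)\big)_+,\qquad \alpha_i(S)=x_i^{S+i}\quad(i\notin S).$$
Thus $\alpha_i(S)$ is the coefficient that atom $i$ would receive if it were selected next. Note that $q_i(S)=0$ for $i\in S$.

**Lemma 3.1** (monotonicity). *For $i\notin S$, the quantities $q_i(S)$, $\alpha_i(S)$ and $g(i|S)$ are non-increasing in $S$. They are either all zero or all positive, and*
$$\alpha_i(S)q_i(S)\le g(i|S)\le2\alpha_i(S)q_i(S).\tag{2}$$

*Proof.* See Appendix 6.3. □

**Lemma 3.2** (excess error). *For every $z\in\mathbb R^U$ with $z\ge0$,*
$$R(S)-\|y-A_Uz\|^2\le\sum_{i:\,q_i(S)>0}2q_i(S)\min\{z_i,\ 2\alpha_i(S)-z_i\}.$$

*Proof.* See Appendix 6.4. □

**Lemma 3.3** (effect of a greedy choice). *Let $i,j\notin S$ be distinct, with $g(j|S)\ge g(i|S)$ and $q_i(S+j)>0$. Then*
$$\frac{q_i(S)-q_i(S+j)}{g(j|S)}\le\sqrt2\left(\frac1{\alpha_i(S+j)}-\frac1{\alpha_i(S)}\right).$$

*Proof.* See Appendix 6.5. □

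Let $N=7K$, and suppose that $R(S_N)>\sigma_K^2$. Let $x^*$ be an optimal non-negative $K$-sparse vector, with support $S^*$. We apply the lemmas with $U=S_N\cup S^*$.

*Step 1: counting the iterations.* The algorithm has not stopped, so the gains $g_k=R(S_k)-R(S_{k+1})$ are positive for $k<N$. They are non-increasing, by Lemma 3.1 and the selection rule. Hence the weights
$$\omega_0=1/g_0,\qquad\omega_k=1/g_k-1/g_{k-1}\quad(1\le k<N)$$
are non-negative. The excess error $\Delta_k=R(S_k)-\sigma_K^2$ is larger than $g_k+\dots+g_{N-1}$. Therefore
$$\sum_{k<N}\omega_k\Delta_k>\sum_{l<N}g_l\sum_{k\le l}\omega_k=N.\tag{3}$$
This weighting is in the spirit of the charging arguments for greedy covering [22]. We will also use summation by parts: for $h<N$ and any sequence $(t_k)$,
$$\sum_{k\le h}\omega_kt_k=\sum_{k<h}\frac{t_k-t_{k+1}}{g_k}+\frac{t_h}{g_h}.\tag{4}$$

*Step 2: the share of one optimal atom.* Fix $i\in S^*$ and write $x=x_i^*$, $q_k=q_i(S_k)$ and $\alpha_k=\alpha_i(S_k)$. For $\theta\in[1,2]$, let
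$$J_\theta=\{k<N:\ q_k>0,\ x\le\theta\alpha_k\}.$$
By Lemma 3.1, this set is empty or of the form $\{0,\dots,h\}$. In the latter case, Lemma 3.3 applies at every $k<h$. Moreover, (2) gives $g_h\ge g(i|S_h)\ge\alpha_hq_h$. Then (4) yields
$$x\sum_{k\in J_\theta}\omega_kq_k\le\sqrt2\Big(\frac x{\alpha_h}-\frac x{\alpha_0}\Big)+\frac x{\alpha_h}\le(1+\sqrt2)\,\theta.\tag{5}$$
For $\alpha>0$, direct integration shows that
$$\big(\min\{x,2\alpha-x\}\big)_+=x\int_1^2\mathbf 1_{\{x\le\theta\alpha\}}\,\frac{2\,d\theta}{\theta^2}.$$
Integrating (5) against $4\,d\theta/\theta^2$, we obtain
$$\sum_{k<N:\,q_k>0}2\omega_kq_k\min\{x,2\alpha_k-x\}\le4(1+\sqrt2)\ln2<6.7.$$

*Step 3: conclusion.* Sum this bound over $i\in S^*$ and apply Lemma 3.2 with $z=x^*$. This gives $\sum_k\omega_k\Delta_k\le6.7K$, which contradicts (3). □

### 3.3. Proof of Theorem 3.2

Here the selection rule compares only total gains, and the selected atom may be a poor choice for some columns of $Y$. Lemma 3.3 therefore cannot be applied column by column.

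Let $S^*$ be an optimal support and $U=S_N\cup S^*$. For $i\in S^*$, let $x_i\in\mathbb R^L_+$ be the corresponding row of $A_{S^*}^\dagger Y$, written as a column. For $S\subset U$ and $i\in U$, we now use the vectors
$$q_i(S)=Y^t\tilde a_i,\qquad\alpha_i(S)=q_i(S)/\|\tilde a_i\|^2\quad(i\notin S).$$
By (1), $g(i|S)=\|\tilde a_i\|^2\|\alpha_i(S)\|^2$. For $i\in S^*\setminus S$ with $\alpha_i(S)\ne0$, set
$$\pi_i(S)=\frac{\|x_i\|}{\|\alpha_i(S)\|},\qquad\zeta_i(S)=\frac{x_i^t\alpha_i(S)}{\|\alpha_i(S)\|^2}\le\pi_i(S).$$
Define the potential $V_i=\pi_i$ if $L=1$, and $V_i=4\pi_i-\zeta_i$ otherwise. It is non-negative.

**Lemma 3.4.** *Let $i\in S^*\setminus S$ and $j\in U\setminus S$ be distinct, with $g(j|S)\ge g(i|S)$ and $\alpha_i(S+j)\neq0$. Then $\alpha_i(S)\ge\alpha_i(S+j)\ge0$ and*
$$\frac{x_i^t\big(q_i(S)-q_i(S+j)\big)}{g(j|S)}\le V_i(S+j)-V_i(S).$$

*Proof.* See Appendix 6.6. □

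Suppose that $R(S_N)>R(S^*)$. Lemma 3.1, summed over the columns, shows that the gains $g_k$ are non-increasing. Thus (3) and (4) remain valid, with $\Delta_k=R(S_k)-R(S^*)$.

For $I\subset S^*$, let $Y_I=\sum_{i\in I}a_ix_i^t$ and
$$\Phi_S(I)=\|P_S^\perp Y\|^2-\|P_S^\perp(Y-Y_I)\|^2=2\sum_{i\in I}x_i^tq_i(S)-\sum_{i,l\in I}(\tilde a_i^t\tilde a_l)(x_i^tx_l).$$
The first expression shows that $R(S)-R(S^*)\le\Phi_S(S^*)$. The second, together with Lemma 2.1, shows that $\Phi_S$ is subadditive on disjoint sets. For a singleton, $\Phi_S(\{i\})=0$ if $i\in S$, and otherwise
$$\Phi_S(\{i\})=\|\tilde a_i\|^2\big(2x_i^t\alpha_i(S)-\|x_i\|^2\big).\tag{6}$$

Let $I_k=\{i\in S^*:\Phi_{S_k}(\{i\})>0\}$ for $k<N$, and $I_N=\emptyset$. By (6) and Lemma 3.4, $I_{k+1}\subset I_k$. Set $\Phi_k=\Phi_{S_k}(I_k)$. Subadditivity gives $\Delta_k\le\Phi_k$ for $k<N$. Since $\Phi_N=0$, (3) and (4) imply
$$N<\sum_{k<N}\frac{\Phi_k-\Phi_{k+1}}{g_k}.\tag{7}$$

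Let $j$ be the atom added to $S_k$, and let $\tilde b_j$ be $P_{S_k}^\perp a_j$ normalized. Put $s=Y^t\tilde b_j$ and $w=Y_{I_{k+1}}^t\tilde b_j$. Then
$$\|s\|^2=g_k,\qquad w^ts=\sum_{i\in I_{k+1}}x_i^t\big(q_i(S_k)-q_i(S_{k+1})\big).$$
For $\theta\in(0,1)$, the inequality $\|w-\theta s\|^2\ge0$ gives
$$\Phi_{S_k}(I_{k+1})-\Phi_{k+1}=2w^ts-\|w\|^2\le\theta^2g_k+2(1-\theta)w^ts.$$
For $i\in I_k$, (6) and $g_k\ge g(i|S_k)$ give $\Phi_{S_k}(\{i\})/g_k\le(2\zeta_i-\pi_i^2)(S_k)$. By subadditivity and Lemma 3.4,
$$\frac{\Phi_k-\Phi_{k+1}}{g_k}\le\theta^2+2(1-\theta)\sum_{i\in I_{k+1}}\big(V_i(S_{k+1})-V_i(S_k)\big)+\sum_{i\in I_k\setminus I_{k+1}}(2\zeta_i-\pi_i^2)(S_k).$$
For $i\in I_0$, let $h_i$ be the last $k$ such that $i\in I_k$. Summing over $k$ and using (7), we get
$$(1-\theta^2)N<\sum_{i\in I_0}\big(2(1-\theta)V_i+2\zeta_i-\pi_i^2\big)(S_{h_i}).$$

If $L=1$, take $\theta=1/2$. Each term is at most $3\pi_i-\pi_i^2\le9/4$, so $N<3K$. Otherwise take $\theta=3/4$. Each term is at most $\frac72\pi_i-\pi_i^2\le49/16$, so $N<7K$. Both conclusions contradict the definition of $N$. □

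## 4. Examples and applications

### 4.1. Coherent attractive dictionaries

#### 4.1.1. Deconvolution problems

Let $A_{li}=\tau^{l-i}$ for $1\le i\le l\le n$, and $A_{li}=0$ otherwise, with $0<\tau\le1$. The atoms are exponential decays, or steps when $\tau=1$. The matrix $A^{-1}$ is bidiagonal, and $(A^tA)^{-1}$ is tridiagonal with off-diagonal entries $-\tau$. Hence $A$ is attractive. Its coherence tends to one as $\tau\to1$ and $n\to\infty$.

In any dimension, let $\mathcal L$ be the Laplacian of a graph with non-negative weights, and let $M=I+\mathcal L$. The blur $A=M^{-\gamma/2}$ is attractive for $0<\gamma\le1$. This is clear for $\gamma=1$. For $\gamma<1$, the matrix $M^\gamma$ is a positive multiple of
$$\int_0^\infty\big(I-t(tI+M)^{-1}\big)\,t^{\gamma-1}dt,$$
and $(tI+M)^{-1}\ge0$ by Lemma 6.1.

#### 4.1.2. Overcomplete dictionaries

Let $H$ be the Gram matrix of a normalized dictionary with coherence $\mu\le1/(4s+4)$. Append a constant row to this dictionary, so that its Gram matrix becomes $H+\tau\mathbf 1\mathbf 1^t$ with $\tau\ge1$. This common background model is akin to the hybrid dictionaries of [21]. The number of atoms may be exponential in $m/s^2$, and the coherence tends to one as $\tau\to\infty$.

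The new dictionary is attractive of order $s$. To see this, restrict $H$ to at most $s$ atoms, and put $\epsilon=s\mu\le1/4$ and $h=H^{-1}\mathbf 1$. The Neumann series gives $|(H^{-1})_{il}|\le\mu/(1-\epsilon)$ for $i\ne l$, and $|h_i-1|\le\epsilon/(1-\epsilon)$. The inverse Gram matrix is $H^{-1}-hh^t/(\tau^{-1}+\mathbf 1^th)$. Its off-diagonal entries are at most
$$\frac1{1-\epsilon}\Big(\mu-\frac{(1-2\epsilon)^2}{s+1}\Big)\le0.$$

### 4.2. Sensor placement and quantization

**Corollary 4.1.** *Let $Z$ be a non-degenerate centered Gaussian vector whose precision matrix has non-positive off-diagonal entries. For a matrix $W\ge0$, let*
$$F(S)=\mathbb E\,\big\|W^tZ-\mathbb E[W^tZ\mid Z_S]\big\|^2.$$
*Select sensors one at a time from a prescribed set $\mathcal C$ of coordinates, minimizing $F$ at each step. Then*
$$F(S_{7K})\le\min_{S\subset\mathcal C,\ |S|\le K}F(S).$$
*If $W$ has one column, $3K$ sensors suffice.*

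*Proof.* Let $B$ be the symmetric square root of the covariance matrix. It is attractive. Take $A=B_{\mathcal C}$ and $Y=BW$. Then $F(S)=\|P_S^\perp Y\|^2$, and Lemma 2.1 gives the assumptions of Theorem 3.2. □

The case $W=I$ contains the Gaussian free field problem of [16]. Sensors with independent Gaussian noise are covered too, since appending their outputs to $Z$ preserves the sign condition on the precision matrix.

**Corollary 4.2.** *Starting from a single cell, partition a finite sample of real numbers by repeatedly making the split of one cell into two intervals that most reduces the squared quantization error. The error with $3K-2$ cells is at most that of the optimal $K$-level quantizer.*

*Proof.* Sort and center the sample. The resulting vector is a non-negative combination of the centered non-constant steps, which form an attractive dictionary by Lemma 2.1. A split is the selection of one step, and optimal cells are intervals. Apply Theorem 3.2 with $L=1$ and sparsity $K-1$. □

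## 5. Discussion and conclusion

### 5.1. Limits of the results and links with other algorithms

Some increase in the number of atoms is unavoidable, even without noise.

**Proposition 5.1.** *For every $K\ge3$, there exist an attractive dictionary and a vector $y$ with $\sigma_K=0$ for which NNOLS gives $r_{2K-3}\ne0$.*

*Proof.* Take $a_1,\dots,a_K$ with Gram matrix $I+t\mathbf 1\mathbf 1^t$, and let $y$ be their mean. Add $K-2$ atoms $y+\tau e_l$, where the $e_l$ are orthonormal and orthogonal to $a_1,\dots,a_K$, and $K-2<K\tau^2<K-1$. The off-diagonal entries of the inverse Gram matrix are $0$, $-1/(K\tau^2)$, or
$$\frac{K-2}{K^2\tau^2}-\frac t{1+Kt}.$$
The last quantity is negative for large $t$. The dictionary is then attractive, and NNOLS coincides with OLS.

For $i\le K$, the vector $a_i-y$ is orthogonal to $y$ and to every $e_l$. Its squared norm is $(K-1)/K>\tau^2$. While only added atoms have been selected, a candidate $a$ has gain $\|r\|^4/(\|r\|^2+\|a-y\|^2)$, where $r$ is the current residual. So the $K-2$ added atoms are selected first. By linear independence, all $K$ others are still needed to cancel the residual. □

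Both the selection rule and the signs matter. Recall that NNOMP selects the normalized atom with the largest positive correlation with the residual.

**Proposition 5.2.** *For all $N$ and $C$, there exist a normalized attractive dictionary and a vector $y$ for which NNOMP gives $\|r_N\|>C\sigma_2$. The same holds for OLS, compared with the best signed 2-term approximation.*

*Proof.* Take $N+2$ unit atoms that are mutually orthogonal, except that $a_1^ta_2=1-\epsilon$ with $0<\epsilon<1/2$. Let $\xi=3\epsilon\sum_{i>2}a_i$.

For $y=a_1+a_2+\xi$, NNOMP first selects $a_1$ or $a_2$. The other one then has correlation $2\epsilon-\epsilon^2<3\epsilon$, so it is not selected in the next $N$ steps. For $y=a_1-a_2+\xi$, both atoms have correlation $\pm\epsilon$, and OLS selects the other $N$ atoms first.

In both cases $\|r_N\|^2\ge\epsilon$, whereas $\|\xi\|^2=9N\epsilon^2$. Let $\epsilon\to0$. □

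The two main theorems cannot be merged into one for arbitrary data matrices, although the gains remain decreasing in that setting.

**Proposition 5.3.** *For every $N$, there exist an attractive dictionary and a matrix $Y$ for which simultaneous NNOLS gives $R(S_N)>\min_{|S|\le2}R(S)$.*

*Proof.* We embed a classical hard instance for greedy covering [10]. Split an array with two rows into blocks of $3,3^2,\dots,3^{N+1}$ columns. The available sets are the blocks and the two rows. Greedy covering strictly prefers the largest remaining block. It leaves some cells uncovered after $N$ steps, whereas the two rows cover all cells.

Take one atom per set, with Gram matrix $\epsilon I+(1-\epsilon)\mathbf 1\mathbf 1^t$. This dictionary is attractive. For each cell $c$, choose $y_c$ so that $a_i^ty_c$ equals $1$ if set $i$ contains $c$, and $0$ otherwise. If $k$ sets of $S$ contain $c$, the error of this column is
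$$\|y_c\|^2-\frac{k}{\epsilon+k(1-\epsilon)}.$$
Thus $\|Y\|^2-R(S)$ tends to the number of covered cells as $\epsilon\to0$. The claim follows for small $\epsilon$. □

### 5.2. Beyond attractive dictionaries

#### 5.2.1. Incoherent dictionaries

The dictionaries considered in [19] need not be attractive. For them, a simpler form of our counting argument also gives a comparison without loss.

**Proposition 5.4.** *Let $A$ be normalized. Assume that $\|Az\|^2\ge\lambda\|z\|^2$ for all $(N+K)$-sparse $z$, where $\lambda>0$ and $N\ge4K/\lambda$. Then for every $y$, both NNOMP and NNOLS satisfy $\|r_N\|\le\sigma_K$.*

*Proof.* Use the notation of Section 3.2 and suppose that $\Delta_N>0$. Both algorithms satisfy $a_i^tr_k\le\sqrt{g_k}$ for all $i$. The $k$-th iterate $\hat x$ satisfies $r_k^tA\hat x=0$ and $A_{S_k}^tr_k\le0$. Hence
$$\Delta_k=2r_k^tAx^*-\|A(x^*-\hat x)\|^2\le\varphi(\sqrt{g_k}),\qquad\varphi(s)=\sum_{i\in S^*}\big(2x_i^*s-\lambda(x_i^*)^2\big)_+.$$
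For $\Delta>0$, let $s(\Delta)$ be the solution of $\varphi(s)=\Delta$. On the interval $[\Delta_{k+1},\Delta_k]$, which has length $g_k$, we have $s(\Delta)^2\le g_k$. Therefore
$$N<\int_0^\infty\frac{d\Delta}{s(\Delta)^2}=\sum_{i\in S^*}\int_{\lambda x_i^*/2}^\infty\frac{2x_i^*}{s^2}\,ds\le\frac{4K}\lambda,$$
a contradiction. □

By Gershgorin's theorem, this applies with $N=8K$ when the coherence is at most $1/(18K)$.

#### 5.2.2. Open questions

The best factor in Theorem 3.1 lies between $2$ and $7$. For a single non-negative mixture, it lies between $2$ and $3$. We do not know its value in either case.

Smooth kernels on fine grids also remain outside our analysis. Three equally spaced normalized Gaussian atoms satisfy $a_1^ta_3<(a_1^ta_2)(a_2^ta_3)$, so they are not attractive. Whether a comparison without loss holds for such dictionaries is open.

## 6. Appendix

Throughout, $G=A_U^tA_U$, $Q=G^{-1}$ and $E(u)=u^tQu$.

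### 6.1. Useful lemmas

The following facts are standard for obstacle and complementarity problems [6]. Item (c) underlies the strong subadditivity of capacities [4].

**Lemma 6.1.** *Let $Q$ be symmetric positive definite with non-positive off-diagonal entries.*

*(a) If $(Qf)_l\ge0$ whenever $f_l<0$, then $f\ge0$. In particular, $Q^{-1}\ge0$.*

*(b) If $f\ge0$ and $f_l=0$, then $(Qf)_l\le0$.*

*(c) For all $u$ and $v$, $E(u\vee v)+E(u\wedge v)\le E(u)+E(v)$.*

*Proof.* In (a), $f_-^tQf\ge0$. Hence $E(f_-)\le f_-^tQf_+\le0$, and $f_-=0$. Item (b) is immediate. In (c), the left side minus the right side equals $2(u-v)_+^tQ(u-v)_-\le0$. □

Let $b=A_U^ty$ and $u^S=Gx^S$, so that $q_i(S)=(b_i-u_i^S)_+$. The vector $x^S=Qu^S$ is characterized by the optimality conditions
$$x^S\ge0,\qquad u^S_l\ge b_l\ \ (l\in S),\qquad x_l^S>0\ \Rightarrow\ l\in S\text{ and }u_l^S=b_l.\tag{8}$$
We call $u$ *feasible for $S$* if $u_l\ge b_l$ for all $l\in S$.

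**Lemma 6.2.** *We have $R(S)=\|y\|^2-E(u^S)$. Every $u$ feasible for $S$ satisfies $E(u)\ge E(u^S)$.*

*Proof.* By (8), $b^tx^S=E(u^S)$, which gives the first claim. By convexity and (8),
$$E(u)-E(u^S)\ge2(u-u^S)^tx^S\ge0.\qquad\square$$

### 6.2. Proof of Lemma 2.1

The claims are trivial for indices in $S$. Let $T=U\setminus S$. By Lemma 6.1(a), $Q_{TT}^{-1}\ge0$. Block inversion shows that $Q_{TT}^{-1}$ is the Gram matrix of $(\tilde a_i)_{i\in T}$, and that
$$A_S^\dagger A_T=-Q_{ST}Q_{TT}^{-1}\ge0,\qquad G_{SS}^{-1}=Q_{SS}-Q_{ST}Q_{TT}^{-1}Q_{TS}\le Q_{SS}.$$
This proves the direct statements. For the converse, the coefficient of $a_l$ in the projection of $a_i$ onto the other atoms of $U$ is $-Q_{li}/Q_{ii}$. □

### 6.3. Proof of Lemma 3.1

Let $S\subset T$ and $f=u^T-u^S$. If $x_l^S>0$, then $u_l^S=b_l\le u_l^T$. So $f_l<0$ implies $x^S_l=0$, and then $(Qf)_l=x_l^T\ge0$. By Lemma 6.1(a),
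$$u^S\le u^T.\tag{9}$$
If $l\in S$ and $x_l^T>0$, then (8) and (9) give $f_l=0$. Lemma 6.1(b) then gives $x_l^T\le x_l^S$. This proves that $q_i$ and $\alpha_i$ are non-increasing.

For $i\notin T$, the vector $u^{S+i}\vee u^T$ is feasible for $T+i$, and $u^{S+i}\wedge u^T$ is feasible for $S$. Lemmas 6.1(c) and 6.2 give $g(i|T)\le g(i|S)$.

By (8), each of the equalities $q_i(S)=0$ and $\alpha_i(S)=0$ is equivalent to $x^{S+i}=x^S$. Otherwise, let $d=u^{S+i}-u^S\ge0$. We have $d_i=q_i(S)$, and $d$ vanishes on the rest of the support of $x^{S+i}$. Thus
$$d^tx^{S+i}=\alpha_i(S)q_i(S).\tag{10}$$
By Lemma 6.2, $g(i|S)=d^tx^{S+i}+d^tx^S$. Finally,
$$0\le d^tx^S=d^tx^{S+i}-E(d)\le d^tx^{S+i},$$
which proves (2). □

### 6.4. Proof of Lemma 3.2

Write $u=u^S$, $q_i=q_i(S)$ and $\alpha_i=\alpha_i(S)$. Every vector $w$ satisfies $z^tGz\ge2w^tz-E(w)$. Hence
$$R(S)-\|y-A_Uz\|^2=2b^tz-z^tGz-E(u)\le2(b-w)^tz+E(w)-E(u).\tag{11}$$
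For $i\in U$, define
$$w^i=\begin{cases}u+2(u^{S+i}-u)&\text{if }q_i>0\text{ and }z_i>\alpha_i,\\ u&\text{otherwise,}\end{cases}$$
and take $w=\bigvee_iw^i$.

By (9), $w^i\ge u$. Any vector $v\ge u$ is feasible for $S$, so $E(v)\ge E(u)$. Lemma 6.1(c) and induction therefore give
$$E(w)-E(u)\le\sum_i\big(E(w^i)-E(u)\big).$$
Since $z\ge0$ and $w_i\ge w^i_i$, the right side of (11) is at most
$$\sum_i\big[\,2z_i(b_i-w_i^i)+E(w^i)-E(u)\,\big].$$

If $w^i=u$, the $i$-th term is at most $2z_iq_i$. This is the required bound, because $q_i=0$ or $z_i\le\alpha_i$. Otherwise $b_i-w_i^i=-q_i$, and (10) gives
$$E(w^i)-E(u)=4(u^{S+i}-u)^tx^{S+i}=4\alpha_iq_i.$$
The term then equals $2q_i(2\alpha_i-z_i)$, as required. □

### 6.5. Proof of Lemma 3.3

Write $g=g(j|S)$, and
$$q=q_i(S),\quad q'=q_i(S+j),\quad\alpha=\alpha_i(S),\quad\alpha'=\alpha_i(S+j),$$
$$p=q_j(S),\quad p'=q_j(S+i),\quad\beta=\alpha_j(S),\quad\beta'=\alpha_j(S+i).$$
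The identity $g(i|S)+g(j|S+i)=g+g(i|S+j)$ and the assumptions give
$$g(j|S+i)\ge g(i|S+j)>0.\tag{12}$$
By Lemma 3.1, all eight quantities are positive. Let $\eta=1-q'/q$ and $\eta'=1-p'/p$, both in $[0,1)$. Define
$$\kappa=\frac{1-\eta'}{1-\eta},\qquad c=\frac{1-\eta}{1-\eta\eta'}=\frac1{1+\eta\kappa},\qquad c'=\frac{1-\eta'}{1-\eta\eta'}=\kappa c.$$
Then $c,c'\in(0,1]$, $c+c'\ge1$, and $c+\eta c'=\eta'c+c'=1$.

*Comparison of four solutions.* Consider
$$f=(u^{S+i+j}-u^S)-c\,(u^{S+i}-u^S)-c'(u^{S+j}-u^S).$$
By (8), $f_i=q(1-c-\eta c')=0$, and likewise $f_j=0$.

Suppose that $f_l<0$, so that $l\notin\{i,j\}$. By (9), the first difference in $f$ dominates each of the other two, and all three are non-negative. Since $c,c'\le1$, we must have both $u_l^{S+i}>u_l^S$ and $u_l^{S+j}>u_l^S$. Then (8) forces $x_l^{S+i}=x_l^{S+j}=0$, and
$$(Qf)_l=x_l^{S+i+j}+(c+c'-1)\,x_l^S\ge0.$$
Lemma 6.1(a) shows that $f\ge0$. Applying Lemma 6.1(b) at $i$ and $j$ gives
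$$\alpha'\le c\alpha,\qquad\beta'\le c'\beta.\tag{13}$$

*Use of the greedy choice.* By (2), (12) and (13),
$$\alpha'q(1-\eta)\le g(i|S+j)\le g(j|S+i)\le2\beta'p(1-\eta')\le2c'(1-\eta')g.$$
Hence $\alpha'q/g\le2\kappa^2/(1+\eta\kappa)$.

Let $\delta=\alpha/\alpha'-1$. By (13), $\delta\ge\eta\kappa$. The function $t^2/(1+t)$ is increasing on $[0,\infty)$, so
$$\eta^2\,\frac{\alpha q}g\le2(1+\delta)\frac{(\eta\kappa)^2}{1+\eta\kappa}\le2\delta^2.$$
Moreover, $\alpha q\le g(i|S)\le g$. It follows that
$$\eta\,\frac{\alpha q}g\le\eta\sqrt{\frac{\alpha q}g}\le\sqrt2\,\delta.$$
Dividing by $\alpha$ proves the lemma. □

### 6.6. Proof of Lemma 3.4

Write $x=x_i$, $g=g(j|S)$ and $\nu=\|\tilde a_i\|$. We drop the index $i$ from $q,\alpha,\pi,\zeta$, and use primes for their values at $S+j$. Let $\tilde b_i$ and $\tilde b_j$ be the normalized projected atoms at $S$. By Lemma 2.1, $\rho=\tilde b_i^t\tilde b_j\in[0,1)$.

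By (1), the projection of $P_S^\perp Y$ onto their span has the form $\nu(\tilde b_i\alpha'^t+\tilde b_j\gamma^t)$, with $\alpha',\gamma\in\mathbb R_+^L$. Taking inner products gives
$$\alpha=\alpha'+\rho\gamma,\qquad g=\nu^2\|\rho\alpha'+\gamma\|^2,\qquad q-q'=\nu^2\big(\alpha-(1-\rho^2)\alpha'\big)\ge0.$$
In particular, $\alpha\ge\alpha'\ge0$. The assumption $g\ge\nu^2\|\alpha\|^2$ is equivalent to $\|\gamma\|\ge\|\alpha'\|$.

*Case $L=1$.* We have $\alpha\le\rho\alpha'+\gamma$ and $\gamma\ge\alpha'$. Therefore
$$\frac{q-q'}g=\frac\rho{\rho\alpha'+\gamma}\le\frac\rho\alpha\le\frac{\rho\gamma}{\alpha\alpha'}=\frac1{\alpha'}-\frac1\alpha.$$
Multiplying by $x$ proves the claim.

*General case.* Since $\gamma^t\alpha'\ge0$, we have $\|\alpha\|^2\ge(1+\rho^2)\|\alpha'\|^2$, that is, $\rho^2\le\|\alpha\|^2/\|\alpha'\|^2-1$. Hence
$$\frac{x^t(q-q')}g\le\frac{x^t\alpha-(1-\rho^2)\,x^t\alpha'}{\|\alpha\|^2}\le\zeta-\zeta'+2x^t\alpha'\Big(\frac1{\|\alpha'\|^2}-\frac1{\|\alpha\|^2}\Big).$$
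By the Cauchy–Schwarz inequality and $\|\alpha'\|\le\|\alpha\|$, the last term is at most $4(\pi'-\pi)$. □

## References

[1] Axiotis, K., Sviridenko, M., 2021. Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.* 22.

[2] Bhaskara, A., Lattanzi, S., 2018. Non-negative sparse regression and column subset selection with L1 error, in: *Proc. ITCS*.

[3] Bruckstein, A.M., Elad, M., Zibulevsky, M., 2008. On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations. *IEEE Trans. Inf. Theory* 54, 4813–4820.

[4] Choquet, G., 1954. Theory of capacities. *Ann. Inst. Fourier* 5, 131–295.

[5] Cohen, A., Dahmen, W., DeVore, R., 2017. Orthogonal matching pursuit under the restricted isometry property. *Constr. Approx.* 45, 113–127.

[6] Cottle, R.W., Pang, J.S., Stone, R.E., 1992. *The Linear Complementarity Problem*. Academic Press.

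[7] Das, A., Kempe, D., 2011. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection, in: *Proc. ICML*.

[8] Elvira, C., Gribonval, R., Soussen, C., Herzet, C., 2021. When does OMP achieve exact recovery with continuous dictionaries? *Appl. Comput. Harmon. Anal.* 51, 374–413.

[9] Foster, D., Karloff, H., Thaler, J., 2015. Variable selection is hard, in: *Proc. COLT*.

[10] Johnson, D.S., 1974. Approximation algorithms for combinatorial problems. *J. Comput. Syst. Sci.* 9, 256–278.

[11] Kelner, J., Koehler, F., Meka, R., Moitra, A., 2020. Learning some popular Gaussian graphical models without condition number bounds, in: *Proc. NeurIPS*. arXiv:1905.01282.

[12] Kim, D., Haldar, J.P., 2016. Greedy algorithms for nonnegativity-constrained simultaneous sparse recovery. *Signal Process.* 125, 274–289.

[13] Lin, H., Mirrokni, V., Woodruff, D.P., 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

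[14] Livshitz, E.D., 2012. On the optimality of the orthogonal greedy algorithm for μ-coherent dictionaries. *J. Approx. Theory* 164, 668–681.

[15] Ma, Y., Garnett, R., Schneider, J., 2013. Σ-optimality for active learning on Gaussian random fields, in: *Proc. NIPS*.

[16] Mahalanabis, S., Štefankovič, D., 2012. Subset selection for Gaussian Markov random fields. arXiv:1209.5991.

[17] Nemhauser, G.L., Wolsey, L.A., Fisher, M.L., 1978. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14, 265–294.

[18] Nguyen, T.T., Idier, J., Soussen, C., Djermoune, E.H., 2019. Non-negative orthogonal greedy algorithms. *IEEE Trans. Signal Process.* 67, 5643–5658.

[19] Nguyen, T.T., Soussen, C., Idier, J., Djermoune, E.H., 2021. K-step analysis of orthogonal greedy algorithms for non-negative sparse representations. *Signal Process.* 188, 108185.

[20] Shalev-Shwartz, S., Srebro, N., Zhang, T., 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20, 2807–2832.

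[21] Soussen, C., Gribonval, R., Idier, J., Herzet, C., 2013. Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Trans. Inf. Theory* 59, 3158–3174.

[22] Wolsey, L.A., 1982. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2, 385–393.

[23] Yaghoobi, M., Davies, M.E., 2015. Fast non-negative orthogonal least squares, in: *Proc. EUSIPCO*, pp. 479–483.

[24] Zhang, T., 2011. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory* 57, 6215–6221.
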